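# Multiplier Bootstrap and the Critical Edge of High-Dimensional Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the leading eigenvalues of a high-dimensional sample covariance matrix reweighted by bounded multipliers whose tail vanishes at the upper endpoint with exponent $d+1>2$. The largest eigenvalue is known to be Gaussian on one side of a critical aspect ratio and Weibull on the other. We determine the joint law of the leading eigenvalues near this ratio, for real data with general entries and a general population covariance. For $1<d<2$, the passage from Tracy–Widom to Poisson statistics goes through a new family of point processes on the scale $n^{-d/(d+1)}$. For $d\ge2$, a Poisson number of eigenvalues detaches from a Tracy–Widom edge. When $d<3$, the whole transition takes place while the largest eigenvalue is still Gaussian. We also identify the crossover from the Gaussian to the Weibull law, which changes form at $d=3$.

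## 1 Introduction

The multiplier bootstrap attaches an independent random weight to each observation and recomputes the statistic of interest. For observations $\Sigma^{1/2}\mathbf x_j\in\mathbb R^p$ and multipliers $w_j=\xi_j^2$, it produces the matrix
$$Q=\frac1n\sum_{j=1}^n w_j\,\Sigma^{1/2}\mathbf x_j\mathbf x_j^T\Sigma^{1/2},$$
with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. When $p$ and $n$ are comparable, the multipliers can change the nature of the spectral edge.

Xie [16] found two phases for bounded multipliers with endpoint exponent $d>1$. In the first, the leading eigenvalues share a Gaussian shift and their gaps are on the Tracy–Widom scale. In the second, each of them follows a single large multiplier, so that they form a Poisson process and $\lambda_1$ is Weibull. Remark 3.7 of [16] predicts a transition between the two laws of $\lambda_1$. The law of $\lambda_1$ says little about the gaps, however, because the Gaussian shift cancels from them. We therefore ask:

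*Do the gaps change from Tracy–Widom to Poisson at the same point as the largest eigenvalue changes from Gaussian to Weibull? Which edge statistics lie in between?*

### 1.1 Summary of related results

Difficulties with bootstrapping extreme eigenvalues were documented in [8], and a bias-corrected multiplier procedure for the edge is given in [6]. The Gaussian–Weibull dichotomy is due to Lee and Schnelli [13] for deformed Wigner matrices. It was extended to covariance matrices by Kwak, Lee and Park [11], and to $Q$ by Xie [16]. These are the closest results to ours, and all of them keep a fixed distance from the critical point.

The Tracy–Widom theorems for separable covariance matrices [7, 17] need a regularity condition that fails at this point. Le Doussal [12] computed large deviations near the critical point of the deformed GOE by the replica method, and noted that his expansion changes at the exponent $2$.

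Other deformations of the Airy process arise from finitely many critical spikes [2, 3], and from determinantal formulas for complex matrices [4, 10]. The kernels with many parameters of Borodin and Péché [4] are the nearest analogue of the process constructed here. Such formulas are not available for our model.

### 1.2 An overview of the results

The distance from criticality is a deterministic number $\delta_n$, defined in (2.2). The gaps change in the following window.

| Exponent | Window for $\delta_n$ | Eigenvalue scale | Limit in the window |
|---|---|---|---|
| $1<d<2$ | $n^{-(d-1)/(d+1)}$ | $n^{-d/(d+1)}$ | a new point process |
| $d=2$ | $n^{-1/3}\log n$ | $n^{-2/3}\log n$ | outliers above a Tracy–Widom edge |
| $d>2$ | $n^{-1/(d+1)}$ | $n^{-2/(d+1)}$ | outliers above a Tracy–Widom edge |

Theorem 3.1 gives Poisson and Tracy–Widom statistics on the two sides of the window, with no logarithmic or polynomial margin. Theorems 3.2 and 3.4 describe the window itself. Corollary 3.5 gives the transition predicted in [16]. For $d<3$ it occurs in a strictly wider window, so the answer to our first question is then negative.

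Section 2 introduces the model, Section 3 states the results, and Section 4 outlines the argument. The proofs are in the Supplement.

**Conventions.** The constants $c,C>0$ do not depend on $n$. We write $\|\cdot\|$ for the operator or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For sequences, $\Rightarrow$ means joint convergence in law of any fixed number of coordinates. The notation $A\prec B$, or $A=O_\prec(B)$, means that $\mathbb P(|A|>n^\epsilon B)=O(n^{-D})$ for all $\epsilon,D>0$. We let $W_K$ be a $K\times K$ GOE matrix with off-diagonal variance $1$. The Tracy–Widom (Airy) points $(\mathcal A_i)$ are the limit in law of the top eigenvalues of $K^{1/6}(W_K-2\sqrt K)$ [14].

## 2 The model and assumptions

**Assumption 2.1.** The entries of $\mathbf x_1,\dots,\mathbf x_n$ are real and i.i.d., with mean $0$, variance $1$ and uniformly bounded moments of every order. The ratio $p/n$ and the eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ of $\Sigma$ lie in $[c,C]$.

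**Assumption 2.2.** The $w_j$ are i.i.d. and independent of the data. They have a fixed continuous law on $(0,1)$, with $\mathbb P(w_j>1-u)\sim\mathfrak b\,u^{d+1}$ as $u\downarrow0$, where $\mathfrak b>0$ and $d>1$.

Any other upper endpoint is reduced to $1$ by scaling. Put $t_j=1/w_j-1$ and $\mu_k=\mathbb Et_j^{-k}$, so that $\mu_2<\infty$. We then relabel the observations so that $t_1<t_2<\cdots$.

For $m>0$, let $Z(m,s)$ be the largest root $z$ of $\frac1n\sum_i\sigma_i/(z-s\sigma_i)=m$. Define the following functions of $(m,s)$:
$$\Pi=(Z\Sigma^{-1}-s)^{-1},\qquad \varsigma_k=\tfrac1n\operatorname{tr}\Pi^k,\qquad \mathsf c=\frac{\operatorname{tr}\Pi^2}{\operatorname{tr}\Sigma^{-1}\Pi^2},\qquad\beta=\frac{\varsigma_3}{\varsigma_2^3}.\tag{2.1}$$
Let $\mathsf c_n,\beta_n$ be their values at $(1,\mu_1)$, and set
$$L=Z(1,\mu_1),\qquad \delta_n=\frac1{\varsigma_2(1,\mu_1)}-\mu_2 .\tag{2.2}$$

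**Assumption 2.3.** We have $L-\mu_1\sigma_1\ge c$ and $\delta_n\to0$.

**Remark 2.4.** The first condition excludes population spikes, like Assumption 3.5 of [16]. When $\delta_n\ge0$, we have $L=L_+$ and $\varsigma_2\delta_n=1-\phi\mathsf s_3$ in the notation of [16]. The second condition thus places us at the boundary left open there. For $\Sigma=I$ one finds $\delta_n=p/n-\mu_2$. For example, $\mathrm{Beta}(1,d+1)$ multipliers are critical at $p/n=2/(d(d-1))$.

The relevant scales are
$$a_n=(\mathfrak bn)^{-1/(d+1)},\qquad \Gamma_n=\begin{cases}(na_n^3)^{-1},&d<2,\\ \mathfrak b\log n,&d=2,\\ \mu_3+\beta_n,&d>2,\end{cases}\qquad\omega_n=\Gamma_na_n .$$

The centerings depend on the multipliers. Put $h_j(y)=1/(t_j+y)$ and $q_k(y)=\frac1n\sum_jh_j(y)^k$. Evaluating $Z$ and (2.1) at $(m,s)=(1-y,q_1(y))$, define
$$\hat z(y)=Z,\qquad\Delta(y)=\frac1{\varsigma_2}-q_2(y),\qquad\Gamma(y)=q_3(y)+\beta,\qquad\widehat L=\hat z(0).$$

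Finally, let $P_1<P_2<\cdots$ be a Poisson process on $(0,\infty)$ with intensity $(d+1)u^d\,du$. It is the limit of $(t_j/a_n)$, and all the limits below hold jointly with this one.

## 3 Multiplier bootstrap meets the critical aspect ratio

Throughout this section Assumptions 2.1–2.3 hold, and $\delta_n/\omega_n\to\kappa\in[-\infty,\infty]$.

### 3.1 The two sides of the window

**Theorem 3.1.**

1. If $\kappa=+\infty$, then $\big((\lambda_i-\widehat L)/(\mathsf c_n\delta_na_n)\big)_i\Rightarrow(-P_i)_i$.
2. If $\kappa=-\infty$, then with probability tending to one $\Delta$ has a smallest positive zero $y_*$, and
$$\Big(\frac{n^{2/3}(\lambda_i-\hat z(y_*))}{\mathsf c_n\Gamma(y_*)^{1/3}}\Big)_i\Rightarrow(\mathcal A_i)_i .$$

### 3.2 The window for $1<d<2$

For $\kappa\in\mathbb R$, define
$$\mathcal S=\lim_{R\to\infty}\Big(\sum_{P_j\le R}P_j^{-2}-\frac{d+1}{d-1}R^{d-1}\Big),\qquad\tau_K=\kappa-\mathcal S+\sum_{j\le K}P_j^{-2}.$$
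The limit exists almost surely by martingale convergence, and $\tau_K\to\infty$. For large $K$, with $W_K$ independent of $P$, put
$$\mathcal H_K=\sqrt{\tau_K}\,W_K-\tau_K\operatorname{diag}(P_1,\dots,P_K)-\Big(\sum_{j\le K}P_j^{-1}\Big)I .$$

**Theorem 3.2.** Let $1<d<2$ and $\kappa\in\mathbb R$.

1. For almost every $P$, the top eigenvalues of $\mathcal H_K$ converge in law as $K\to\infty$ to a real sequence $\Lambda_1\ge\Lambda_2\ge\cdots$.
2. We have $\big(na_n(\lambda_i-\widehat L)/\mathsf c_n\big)_i\Rightarrow(\Lambda_i)_i$.
3. As $R\to\infty$, the ratio $\#\{i:\Lambda_i>-R\}/R^{1+1/d}$ converges in probability to a positive constant depending only on $d$.

**Remark 3.3.** The law of $\Lambda$ depends only on $d$ and $\kappa$. Its counting exponent $1+1/d$ differs from the exponent $3/2$ of $\mathcal A$ and from the exponent $d+1$ of $-P$. Hence $\Lambda$ is not an affine image of either process. Its scale $n^{-d/(d+1)}$ exceeds $n^{-2/3}$, so the gap bound of [16, Corollary 3.10] does not extend to the boundary.

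### 3.3 The window for $d\ge2$

**Theorem 3.4.** Let $d\ge2$ and $\kappa\in\mathbb R$. Then
$$\Big(\frac{\lambda_i-\widehat L}{\mathsf c_n\Gamma_na_n^2}\Big)_i\Rightarrow\big(\psi_\kappa(P_i)\big)_i,\qquad\psi_\kappa(u)=\Big(\frac\kappa2-u\Big)_+^2-\frac{\kappa^2}4 .\tag{3.1}$$
The number $N=\#\{j:t_j<\kappa a_n/2\}$ of detached eigenvalues is asymptotically Poisson with mean $(\kappa/2)_+^{d+1}$. If $y_*$ is the zero of $\Delta$ nearest to $-\kappa a_n/2$, then
$$\Big(\frac{n^{2/3}(\lambda_{N+i}-\hat z(y_*))}{\mathsf c_n\Gamma_n^{1/3}}\Big)_i\Rightarrow(\mathcal A_i)_i,\tag{3.2}$$
with $\mathcal A$ independent of $P$.

### 3.4 The largest eigenvalue

Let $\mathcal Z\sim\mathcal N(0,\mu_2-\mu_1^2)$ be independent of $P$, and put $T_n=\sqrt n(\lambda_1-L)/\mathsf c_n$.

**Corollary 3.5.** The following limits hold unconditionally, and also conditionally on the data, in probability.

1. Let $d<3$. If $\kappa\in\mathbb R$, then $T_n\Rightarrow\mathcal Z$. If $\sqrt n\,a_n\delta_n\to\gamma\in(0,\infty)$, then $T_n\Rightarrow\mathcal Z-\gamma P_1$.
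2. If $d=3$, $\kappa\in\mathbb R$ and $\Gamma_n\to\Gamma_\infty$, then $T_n\Rightarrow\mathcal Z+\Gamma_\infty\mathfrak b^{-1/2}\psi_\kappa(P_1)$.
3. If $d>3$ and $\kappa\in\mathbb R$, then $(\lambda_1-L)/(\mathsf c_n\Gamma_na_n^2)\Rightarrow\psi_\kappa(P_1)$.
4. If $\delta_n=O(n^{-1/2})$, then $T_n\Rightarrow\mathcal Z$ for every $d>1$.

**Remark 3.6.** For $d<3$ the crossover law is a convolution of the Gaussian and Weibull laws, and it appears only after the gaps have become Poisson. For $d>3$ it has an atom. We make no claim about Theorem 3.2 or the Tracy–Widom limits conditionally on the data.

## 4 Strategy of the proofs

We condition on the multipliers and look at the spectrum near $\hat z(y)$ on a scale $1/(n\rho)$. On this scale the $j$th observation acts with strength $\theta_j=\rho/(t_j+y)$. After its mean effect is subtracted, it acts on resolvent statistics as $1+\theta_j^2\mathcal L_2+\theta_j^3\mathcal L_3+O(\theta_j^4)$, where $\mathcal L_2$ generates a matrix Brownian motion. Weak observations therefore matter only through $\sum\theta_j^2$ and $\sum\theta_j^3$.

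This explains the exponent $2$. If $d<2$, then $\sum P_j^{-3}<\infty$, and all but finitely many observations can be replaced by a Brownian motion. What remains is $\mathcal H_K$. If $d\ge2$, the cubic sum is spread over many observations, and a Tracy–Widom edge results.

The argument combines Green function comparison [9] with Trotter's operator proof of the central limit theorem [15]. Our test functions vanish unless the rescaled Stieltjes transform is bounded, so no local law for $Q$ is needed. Tightness comes from the same comparison at a different value of $y$. The Brownian model is analysed along a characteristic, in the spirit of [1].

# Supplement

In Sections A and B the multipliers are deterministic.

## A. A comparison principle

### A.1 Notation and definitions

By Assumption 2.3 and the implicit function theorem, $Z$ has bounded derivatives and $\Pi$ has spectrum in $[c,C]$ on a fixed neighbourhood of $(1,\mu_1)$.

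A *frame* is a sequence $(m,s,\rho)$ with $(m,s)\to(1,\mu_1)$, $n\rho^2\to\infty$ and $n\rho^3\le C$. We put $E=Z(m,s)$ and $\eta=1/(n\rho)$, so that $\eta\le n^{-1/2}\le\rho$ for large $n$.

A *state* is a pair $(H,\nu)$ consisting of a real symmetric $p\times p$ matrix and an integer. Its *points* are
$$\zeta_k=\frac{\lambda_k(\Sigma^{1/2}H\Sigma^{1/2})-E}{\mathsf c\eta},\qquad 1\le k\le p.$$
We set $\zeta_k=+\infty$ for $k\le0$. Define
$$G(\zeta)=\eta\big((E+\mathsf c\eta\zeta)\Sigma^{-1}-H\big)^{-1},\qquad Y(\zeta)=\frac m\rho-\operatorname{tr}G(\zeta),$$
and, for $\Im\zeta>0$, $\Phi(\zeta)=\sum_{k=1}^p\arg(\zeta-\zeta_k)-\pi\nu$.

We have $G(\zeta)=\mathsf c^{-1}\sum_k\Sigma^{1/2}u_ku_k^T\Sigma^{1/2}/(\zeta-\zeta_k)$ with orthonormal $u_k$. Hence, for fixed nonreal $\zeta$ and real vectors $v$,
$$\|G(\zeta)\|\le C,\qquad\|G(\zeta)v\|^2+|v^T(G(\zeta)-G(\mathrm i))v|\le C|\Im v^TG(\mathrm i)v|,\tag{A.1}$$
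$$\|G(\zeta)\|_F^2+|Y(\zeta)|+\sum_{k=1}^p(1+\zeta_k^2)^{-1}\le C|Y(\mathrm i)|.\tag{A.2}$$

A *word* is a product of matrices $G(\zeta)$ at fixed nonreal arguments. An *observable* $F$ is a fixed smooth function of finitely many values of $Y$, of $\Phi$, and of traces of words of length at least two. The function must be bounded with bounded derivatives of every order, and it must vanish for $|Y(\mathrm i)|\ge M$, for some $M$. By (A.2), multiplying an observable by a polynomial in such traces and values of $Y$ gives another observable.

A *step* with weight $w>0$, $wm\neq1$, has strength $\theta=\rho w/(1-wm)$. It acts by
$$H\mapsto H+\eta J,\qquad J=\rho w\,\mathbf x\mathbf x^T-\theta I,\qquad\nu\mapsto\nu+\mathbf 1_{\theta<0}.$$
Here $\mathbf x$ is a fresh vector, either as in Assumption 2.1 or standard Gaussian. Every $\theta>0$ is the strength of a step. A *Brownian step* of length $T$ has $J=B_T-(m/\rho)TI$ and leaves $\nu$ unchanged, where $B$ is a symmetric Brownian motion with $B_1\sim W_p$. Steps commute, and we always start from $(sI,0)$.

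A frame is *based at $y$* if $(m,s)=(1-y,q_1(y))$. In that case $E=\hat z(y)$, and the steps with weights $w_1,\dots,w_n$ produce $\Sigma^{1/2}H\Sigma^{1/2}=Q$. Moreover,
$$\theta_j=\rho h_j(y),\qquad\nu=\#\{j:t_j<-y\},\qquad\frac{n\rho^2}{\varsigma_2}-\sum_j\theta_j^2=n\rho^2\Delta(y).\tag{A.3}$$
The quantity $y+\rho Y(\zeta)$ depends only on the spectral parameter $E+\mathsf c\eta\zeta$. This lets us pass from one frame to another.

### A.2 The effect of one step

Let $\mathcal D$ and $\mathcal D_I$ be the Euclidean norms of the diagonals of $G(\mathrm i)$ and $\Im G(\mathrm i)$. A superscript $+$ denotes the value after a step.

**Lemma A.1.** For every observable $F$ there are observables $\mathcal L_2F$ and $\mathcal L_3F$ such that a Gaussian step with $|\theta|\le C$ satisfies, uniformly in the state,
$$\mathbb EF^+=F+\theta^2\mathcal L_2F+\theta^3\mathcal L_3F+O(\theta^4).$$
The operator $\mathcal L_2$ generates the Brownian step. For a non-Gaussian step there is an additional error $O(\theta^2\mathcal D\mathcal D_I+|\theta|^3\mathcal D^{1/2})\,\mathbf 1\{|Y(\mathrm i)|\le M'\}$, with $M'$ a constant.

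*Proof.* Put $[A]=\mathbf x^TA\mathbf x-\operatorname{tr}A$ and
$$G_\theta=(G^{-1}+\theta)^{-1},\qquad Y_\theta=Y+\theta\operatorname{tr}GG_\theta,\qquad U_\theta=Y_\theta-[G_\theta].$$
The quantities $G_\theta$ and $Y_\theta$ belong to the matrix $H-\eta\theta I$. Since $1/(\rho w)=1/\theta+m/\rho$, the Sherman–Morrison formula gives
$$1-\rho w\,\mathbf x^TG_\theta\mathbf x=\frac{\rho w}\theta(1+\theta U_\theta),\qquad G^+=G_\theta+\frac{\theta\,G_\theta\mathbf x\mathbf x^TG_\theta}{1+\theta U_\theta}.\tag{A.4}$$
For $\Im\zeta>0$ the first expression lies in the closed upper half-plane. The determinant lemma therefore gives, when $|\theta U_\theta|<1$,
$$\Phi^+-\Phi=\Im\Big(\log(1+\theta U_\theta)-\int_0^\theta Y_\vartheta\,d\vartheta\Big).\tag{A.5}$$
For $\theta<0$, the argument $\pi$ of $\rho w/\theta$ has been cancelled by the change in $\nu$.

The matrix $G^+-G_\theta$ has rank at most one and bounded norm. Also $\|G_\theta\|_F\asymp\|G\|_F$. By (A.2),
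$$1+|Y^+(\mathrm i)|\asymp1+|Y(\mathrm i)|.\tag{A.6}$$
We may thus assume $|Y(\mathrm i)|\le M'$, since otherwise every term vanishes.

Let $\mathcal R=1+\sum(|[G]|+\|G\mathbf x\|^2)$, summed over the arguments $\zeta$ that occur in $F$. All moments of $\mathcal R$ are bounded, and $|U_\vartheta|\le C\mathcal R$ for $|\vartheta|\le|\theta|$. Suppose that $|\theta|\mathcal R\le c$. The formula for $G^+-G$, as a function of $\vartheta$ between $0$ and $\theta$, then has its first four derivatives $O(\mathcal R^C)$ in trace norm. The same bound holds for (A.5). Taylor's formula yields
$$F^+=F+\theta F_1+\theta^2F_2+\theta^3F_3+O(\theta^4\mathcal R^C).$$
This estimate is trivial when $|\theta|\mathcal R>c$.

Each $F_k$ is a polynomial of degree at most $k$ in forms $[A]$, with $A$ a word, and its coefficients are observables. The first-order terms of (A.4) and (A.5) are $G(\mathbf x\mathbf x^T-I)G$ and $-\Im[G]$. Hence $\mathbb EF_1=0$. By Wick's formula, the Gaussian means $\mathcal L_kF:=\mathbb EF_k$ are observables.

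For fixed $n$ we have $J=\theta(\mathbf x\mathbf x^T-I)-\theta^2(m/\rho)\mathbf x\mathbf x^T+O(\theta^3)$. For Gaussian $\mathbf x$, the matrix $\mathbf x\mathbf x^T-I$ has the covariance of $W_p$. This identifies $\mathcal L_2$.

For general $\mathbf x$, the mean of $[A][A']$ changes by a multiple of $\sum_iA_{ii}A'_{ii}$. Words of length one enter only through $U_\theta$. In (A.4) they multiply $G_\theta\mathbf x\mathbf x^TG_\theta$, and in (A.5) an imaginary part is taken. So in each quadratic term of $F_2$, one of $A,A'$ is either a word of length at least two or a matrix $\Im G(\zeta)$. By (A.1) its diagonal has norm $O(\mathcal D_I)$, while the other diagonal has norm $O(\mathcal D)$.

After symmetrizing the matrices, the non-Gaussian part of $\mathbb E[A][A'][A'']$ is a combination of sums of the types
$$\sum A_{ii}A'_{ii}A''_{ii},\qquad\sum A_{ii}(A'A'')_{ii},\qquad\sum A_{ii}A'_{ij}A''_{jj},\qquad\sum A_{ij}A'_{ij}A''_{ij}.$$
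Every word has bounded Frobenius norm, a diagonal of norm $O(\mathcal D)$ and, by (A.1), entries $O(\mathcal D^{1/2})$. Each of these sums is therefore $O(\mathcal D^{1/2})$. ∎

### A.3 The diagonal of the resolvent

Consider at most $n$ steps, Gaussian or not, such that
$$w_j\le C,\qquad\sum_j\theta_j^2\le Cn\rho^2,\qquad\sum_j|\theta_j|^3\le C.\tag{A.7}$$
Let $G=G(\mathrm i)$ belong to the final state and $G_\circ$ to the initial one. Then $\|G_\circ\|\le C\eta$ and $\|\Im G_\circ\|\le C\eta^2$. Let $\mathbf d$ be the diagonal of $G-G_\circ$. We have
$$\mathcal D\le\|\mathbf d\|+C\sqrt n\,\eta,\qquad\mathcal D_I\le\|\mathbf d\|+C\rho.\tag{A.8}$$

**Lemma A.2.** For all $M,\epsilon>0$, we have $e_M:=\mathbb E\|\mathbf d\|^2\mathbf 1\{|Y(\mathrm i)|\le M\}\le Cn^\epsilon\rho^2$.

*Proof.* By the resolvent identity $\mathbf d=\sum_j\mathbf d_j$, where $\mathbf d_j$ is the diagonal of $G_\circ J_jG$. Let $\chi\ge0$ be a smooth compactly supported function of $Y(\mathrm i)$ that equals $1$ on $\{|Y(\mathrm i)|\le M\}$. We estimate each term $\mathbb E\chi\langle\mathbf d,\mathbf d_j\rangle$. All quantities have polynomially bounded moments, so the exceptional events in $\prec$ are negligible.

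At most $Cn^{3\epsilon}$ steps have $|\theta_j|>n^{-\epsilon}$. For these, on the support of $\chi$,
$$\|\mathbf d_j\|\le C\rho\|G_\circ\mathbf x_j\|_\infty\|\mathbf x_j\|+C\eta\prec n^{-1/2}\le\rho .$$

For any other $j$, let a prime denote the state with step $j$ omitted. By (A.4), $\rho w_jG\mathbf x_j=\theta_jG'_{\theta_j}\mathbf x_j/(1+\theta_jU'_{\theta_j})$. Where $\chi$ or $\chi'$ is nonzero, (A.6) gives $U'_{\theta_j}\prec1$, and so
$$\mathbf d_j=\theta_j\operatorname{diag}\big(G_\circ(\mathbf x_j\mathbf x_j^T-I)G'\big)+O_\prec(\theta_j^2\eta).$$
The first term has norm $O_\prec(|\theta_j|\eta)$ and mean zero in $\mathbf x_j$.

By (A.1) and (A.4) we also have $\chi-\chi'\prec|\theta_j|$ and $G_{ii}-G'_{ii}\prec|\theta_j||\Im G'_{ii}|$. It follows that
$$\|\chi\mathbf d-\chi'\mathbf d'\|\prec|\theta_j|(\|\mathbf d'\|+\rho),\qquad\|\mathbf d'\|\prec\|\mathbf d\|+\rho.$$
As $\chi'\mathbf d'$ is independent of $\mathbf x_j$, we obtain, for some larger constant $M'$,
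$$|\mathbb E\chi\langle\mathbf d,\mathbf d_j\rangle|\le n^\epsilon\theta_j^2\eta\,(e_{M'}^{1/2}+\rho)+O(n^{-10}).$$

Since $\eta\sum\theta_j^2\le C\rho$, summing over $j$ gives $e_M\le Cn^{4\epsilon}\rho(e_{M'}^{1/2}+\rho)$. By (A.2), $e_M=O(1)$ for every $M$. Iterating $k$ times gives $e_M\le C(n^{4\epsilon}\rho)^{2-2^{1-k}}$, and $k$ and $\epsilon$ are arbitrary. ∎

### A.4 Comparison of states and of points

**Proposition A.3.** Let a state be built from steps satisfying (A.7). Build a second state by keeping the first $K\ge0$ steps and replacing the rest by Gaussian steps of bounded strengths $\theta'_j$ and a Brownian step of length $T\ge0$. The means of an observable $F$ in the two states differ by at most
$$C_F\Big(\Big|\sum_{j>K}\theta_j^2-\sum_j\theta_j'^2-T\Big|+\Big|\sum_{j>K}\theta_j^3-\sum_j\theta_j'^3\Big|+\sum_{j>K}\theta_j^4+\sum_j\theta_j'^4\Big)+o(1),$$
uniformly in $K$.

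*Proof.* First make the steps $j>K$ Gaussian, one at a time. By Lemmas A.1 and A.2 and (A.8), the total error is at most a constant times
$$\sum_{j>K}\theta_j^4+n^\epsilon(n\rho^4+\sqrt n\rho^2)+(n^\epsilon\rho+\sqrt n\,\eta)^{1/2}.$$
The last two terms tend to zero.

Let $\mathcal T_\theta$ be the Markov operator of a Gaussian step, and let $\mathcal G_\theta=\mathcal T_\theta-1$. Applying Lemma A.1 to $F$, $\mathcal L_2F$ and $\mathcal L_3F$ gives $\|\mathcal G_\theta^2F\|_\infty\le C\theta^4$. Hence $\|\mathcal T_\theta F-e^{\mathcal G_\theta}F\|_\infty\le C\theta^4$.

All these operators are convolutions, so they commute, and the Markov ones are contractions. By telescoping we may replace the two families of steps by $e^{\mathcal B}$ and $e^{\mathcal B'}$, where
$$\mathcal B=\sum_{j>K}\mathcal G_{\theta_j},\qquad\mathcal B'=T\mathcal L_2+\sum_j\mathcal G_{\theta'_j}.$$
Differentiating $e^{u\mathcal B+(1-u)\mathcal B'}F$ in $u$ gives $\|e^{\mathcal B}F-e^{\mathcal B'}F\|_\infty\le\|(\mathcal B-\mathcal B')F\|_\infty$. Lemma A.1 bounds the right side as required. ∎

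**Lemma A.4.** Suppose that, for two sequences of random states, the means of every observable differ by $o(1)$. If $Y(\mathrm i)$ is tight for one sequence, it is tight for both. In that case the vectors $(\zeta_{\nu+k})_{0\le k\le k_0}$ have the same limit laws in $[-\infty,\infty]^{k_0+1}$ along every subsequence.

*Proof.* The first claim follows by testing against cutoffs in $Y(\mathrm i)$. For the second, write
$$N_\epsilon(u):=\frac{2\Phi(u+\mathrm i\epsilon)-\Phi(u+2\mathrm i\epsilon)}\pi=\sum_{l=1}^p\varphi\Big(\frac{\zeta_l-u}\epsilon\Big)-\nu.$$
Here $\varphi$ is the distribution function with density $6/(\pi(1+v^2)(4+v^2))$, so its tails are $O(|v|^{-3})$. Fix $u$, $M$ and $\epsilon'>0$. By (A.2), for small $\epsilon$ and $|Y(\mathrm i)|\le M$,
$$\#\{l\ge1:\zeta_l>u+\epsilon'\}-\tfrac13\le N_\epsilon(u)+\nu\le\#\{l\ge1:\zeta_l>u-\epsilon'\}+\tfrac13 .$$
Take a cutoff in $Y(\mathrm i)$ times smooth step functions of $N_\epsilon(u_k)$ that rise between $k-\frac23$ and $k-\frac13$. Where the cutoff equals one, this observable lies between the indicators of $\bigcap_k\{\zeta_{\nu+k}>u_k\pm\epsilon'\}$. Let $n\to\infty$, then $M\to\infty$ and $\epsilon'\to0$. ∎

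## B. Locations of the extreme eigenvalues

### B.1 The Brownian model

In this subsection $n\rho^3\to0$ and $n\rho^2/\varsigma_2-T\to\tau_\infty\in(0,\infty)$.

**Lemma B.1.** After a Brownian step of length $T$, the matrix $G=G(0)$ is positive definite with probability tending to one. Moreover, in probability,
$$\|G\|,\ Y(0),\ \sum_iG_{ii}^2\to0,\qquad\operatorname{tr}G^2,\ \mathsf c\operatorname{tr}\Sigma^{-1}G^2\to1/\tau_\infty .$$
Consequently $\zeta_1\to-\infty$ and $Y(\mathrm i)\to\mathrm i/\tau_\infty$.

*Proof.* Follow the process at $\zeta=0$ for times $r\in[0,T]$. Put $g_k=\operatorname{tr}G^k$, $b=\mathsf c\operatorname{tr}\Sigma^{-1}G^2$, $\tau=n\rho^2/\varsigma_2-r$ and $\epsilon=(n\rho^3)^{1/3}$. Initially $G=\eta\Pi$, so $Y=0$, $g_2=b=1/\tau$ and $\tau^3g_3\asymp\epsilon^3$.

By Itô's formula, the martingale part of $dG^k$ is $\sum_{l=1}^kG^l\,dB\,G^{k+1-l}$. The drifts of $G$, $G^2$ and $g_3$ are respectively
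$$G^3-YG^2,\qquad g_2G^2+3G^4-2YG^3,\qquad3g_2g_3+6g_5-3Yg_4 .$$
Consider four processes that start at zero:
$$V_1=\tau Y,\qquad V_2=\frac1{g_2}-\tau,\qquad V_3=\log\frac{\tau^3g_3}{(\tau^3g_3)|_{r=0}},\qquad V_4=\log(\tau b).$$
Stop when $|V_1|$ or $|V_2|$ reaches $\epsilon$, or $|V_3|$ reaches $1$. Until then $G$ stays positive definite, and
$$\|G\|+|Y|\le C\epsilon/\tau,\qquad|g_2-1/\tau|\le C\epsilon/\tau^2,\qquad g_k\le g_3^{k/3}\le C(\epsilon/\tau)^k\quad(3\le k\le 8).$$

The quadratic variation of $\operatorname{tr}(A\,dB)$ grows at rate at most $2\|A\|_F^2$. It follows that:

- $V_1$ and $V_2$ have drift $O(\epsilon^2\tau^{-2})$ and quadratic variation rate $O(\epsilon^4\tau^{-2})$;
- $V_3$, $V_4$ and each $\log G_{ii}$ have drift $O(\epsilon\tau^{-2})$ and quadratic variation rate $O(\epsilon^2\tau^{-2})$.

Since $\int_0^T\tau^{-2}dr\le C$, Doob's inequality gives $\sup(|V_1|+|V_2|)=O_{\mathbb P}(\epsilon^2)$ and $\sup(|V_3|+|V_4|)=O_{\mathbb P}(\epsilon)$. So with probability tending to one the process is not stopped before $T$. The stopped process also satisfies $\mathbb EG_{ii}^2\le C\eta^2$, and $n\eta^2\to0$. This proves the displayed limits.

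The last assertion follows from $\|G\|\to0$ and $G(\zeta)=(G^{-1}+\mathsf c\zeta\Sigma^{-1})^{-1}$. ∎

**Lemma B.2.** Add to this Brownian step a fixed number $K$ of steps, Gaussian or not, with $1/\theta_j\to v_j\in(0,\infty)$. Then $(\zeta_1,\dots,\zeta_K)$ converges in law to the spectrum of
$$\mathcal H=\sqrt{\tau_\infty}\,W_K-\tau_\infty\operatorname{diag}(v_j)-\Big(\sum_jv_j^{-1}\Big)I .$$

*Proof.* Let $G$ be as in Lemma B.1, and put $X=(\mathbf x_1,\dots,\mathbf x_K)$ and $A=\sum_j\theta_j+\mathsf c\zeta\Sigma^{-1}$. For fixed real $\zeta$, the matrix $G^{-1}+A$ is positive definite with probability tending to one. By Sylvester's law of inertia, the number of points above $\zeta$ then equals the number of negative eigenvalues of
$$\mathcal M(\zeta)=\operatorname{diag}(1/\theta_j+m/\rho)-X^T(G^{-1}+A)^{-1}X .$$
Since $\|G\|\to0$ and $\|G\|_F$ is bounded,
$$X^T(G^{-1}+A)^{-1}X=X^TGX-(\operatorname{tr}GAG)I+o_{\mathbb P}(1).$$

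We use the central limit theorem for quadratic forms [5]. A form in independent standardized variables with bounded fourth moments is asymptotically normal if its matrix has zero diagonal, convergent Frobenius norm and operator norm tending to zero. The diagonal of $G$ is negligible by Lemma B.1. The Cramér–Wold device therefore gives $X^TGX-(\operatorname{tr}G)I\Rightarrow\tau_\infty^{-1/2}W_K$. Hence $\mathcal M(\zeta)\Rightarrow(\zeta-\mathcal H)/\tau_\infty$, jointly in $\zeta$. ∎

### B.2 Two criteria for the matrix $Q$

Below, the base point $y$ depends on $n$, with $y\to0$ and $q_1(y)\to\mu_1$, and $\nu$ is as in (A.3). Differentiating $\frac1n\operatorname{tr}\Pi=1-y$ gives, away from the poles $-t_j$,
$$\hat z'=\mathsf c\,\Delta,\qquad\Delta'=2\Gamma+O(|\Delta|).\tag{B.1}$$
For the second formula, note that $(\Pi^{-1})'=\varsigma_2^{-1}+\Delta(\mathsf c\Sigma^{-1}-1)$.

**Proposition B.3.** Suppose that $0<\Delta(y)\to0$ and $n\Delta(y)^3\gg(1+\frac1n\sum_j|h_j(y)|^3)^2$. Then, with probability tending to one, exactly $\nu$ eigenvalues of $Q$ exceed $\hat z(y)$. In the frame based at $y$ with $\rho=(n\Delta(y))^{-1/2}$, the variable $Y(\mathrm i)$ is tight.

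*Proof.* In this frame $n\rho^3+\sum|\theta_j|^3\to0$. By Proposition A.3 we may replace all the steps by a Brownian step of length $\sum\theta_j^2$. By (A.3), Lemma B.1 applies with $\tau_\infty=1$. Lemma A.4 then gives tightness, $\zeta_\nu\to+\infty$ and $\zeta_{\nu+1}\to-\infty$. ∎

For $d>2$ we need the following published result.

**Theorem B.4** ([7]; see [17, Lemma 2.5 and Remarks 2.9–2.10]). Let Assumption 2.1 hold with Gaussian entries, and let the multipliers be deterministic numbers in $[c,C]$. The right edge of the deterministic spectral law is $\hat z(y)$ for a zero $y\in(-\min_jt_j,1)$ of $\Delta$. If $\min_jt_j+y\ge c$ and $\hat z(y)-q_1(y)\sigma_1\ge c$, then
$$\big(n^{2/3}(\lambda_i-\hat z(y))/(\mathsf c\,\Gamma(y)^{1/3})\big)_i\Rightarrow(\mathcal A_i)_i.$$

This is the usual normalization, in which the rescaled density is $\pi^{-1}\sqrt{-\zeta}$. The zero is unique in the stated interval, because $\Delta'=2\Gamma>0$ at any zero there.

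**Proposition B.5.** Suppose that $\Delta(y)=0$ and that $\Gamma=\Gamma(y)$ satisfies $c\le\Gamma\ll\sqrt n$. Take $\rho=(n\Gamma)^{-1/3}$, and suppose that $\max_j|\theta_j|\to0$ and $\nu\le C$. Suppose finally that either

(a) $\Gamma\to\infty$, or

(b) $q_k(y)\to\mu_k<\infty$ for $k=1,2,3$.

Then $(\zeta_{\nu+i})_{i\ge1}\Rightarrow(\mathcal A_i)_i$ in the frame based at $y$.

*Proof.* We have $\sum\theta_j^3=1-\beta/\Gamma$. Hence $\sum|\theta_j|^3\le1+o(1)$ and $\sum\theta_j^4\to0$.

*Tightness.* Let $M\to\infty$ slowly and put $\tilde y=y+M\rho$. Between $y$ and $\tilde y$, each $h_j$ changes by a factor $1+o(1)$. By (B.1),
$$\Delta(\tilde y)\sim2\Gamma M\rho,\qquad\hat z(\tilde y)-\hat z(y)\sim\mathsf c\eta M^2 .$$
Since $n\Delta(\tilde y)^3/\Gamma^2\sim8M^3$, Proposition B.3 applies at $\tilde y$. In the frame based at $y$, it says that $Y(\zeta)=M+o_{\mathbb P}(1)$ at a point with $\Re\zeta\sim M^2$ and $\Im\zeta\sim\sqrt{2M}$. The spectral decomposition gives
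$$|Y(\mathrm i)-Y(\zeta)|\le C(1+|\zeta|)^2\,\Im Y(\zeta)/\Im\zeta .\tag{B.2}$$
Thus $|Y(\mathrm i)|\le M^C$ with probability tending to one, however slowly $M$ grows. So $Y(\mathrm i)$ is tight. By Lemma A.4 it now suffices to find a comparable state whose points converge to $\mathcal A$.

*Case (a).* Here $n\rho^3\to0$. Replace all the steps by $K$ Gaussian steps of strength $K^{-1/3}$ and a Brownian step of length $\sum\theta_j^2-K^{1/3}$. The error in Proposition A.3 is $O(K^{-1/3})+o(1)$. By (A.3) and Lemma B.2, the new points converge to the spectrum of $K^{1/6}W_K-2K^{2/3}$. Let $K\to\infty$ slowly.

*Case (b).* The two-point Gauss quadrature for the law of $1/t$ has distinct positive nodes and positive weights. By continuity, so does the quadrature for the moments $1,q_1(y),q_2(y),q_3(y)$. Rounding its weights gives $h'_1,\dots,h'_n\in[c,C]$ with
$$\frac1n\sum_jh_j'^k=q_k(y)+O(1/n),\qquad k=1,2,3.$$
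Replace all the steps by Gaussian steps of strengths $\rho h'_j$. The error in Proposition A.3 is $o(1)$.

Up to $O(1/n)=o(\eta)$ in norm, the new matrix is a Gaussian model with multipliers $1/(1-y+1/h'_j)$. By (B.1), its function $\Delta$ vanishes within $O(1/n)$ of $y$. Its edge is therefore $\hat z(y)+O(1/n)$, and its value of $\Gamma$ there is $\Gamma+o(1)$. Theorem B.4 applies. ∎

## C. Proof of the results of Section 3

### C.1 The multipliers

**Lemma C.1.** The following hold jointly.

1. We have $(t_j/a_n)_j\Rightarrow(P_j)_j$ and $\sqrt n(q_1(0)-\mu_1)\Rightarrow\mathcal Z$.
2. If $d<2$, then $(a_n/t_j)_j\Rightarrow(1/P_j)_j$ in $\ell^3$, and $(q_2(0)-\mu_2)/\omega_n\Rightarrow\mathcal S$.
3. If $d\ge2$, then $q_2(0)-\mu_2=O_{\mathbb P}\big(\sqrt{\Gamma_n/(na_n)}\big)=o_{\mathbb P}(\omega_n)$, and $\Gamma(0)/\Gamma_n\to1$ in probability.

*Proof.* Since $n\mathbb P(t\le ua_n)\to u^{d+1}$, the Poisson limit holds. Given the values below $Ra_n$, the remaining values are i.i.d. The truncation changes $nq_1(0)$ and its mean by $O_{\mathbb P}(1/a_n)=o(\sqrt n)$. This proves (1), including the independence of $\mathcal Z$ and $P$.

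For (2), the terms with $t_j>Ra_n$ contribute $O(R^{d-2})$ to the mean of $\sum(a_n/t_j)^3$. They contribute $O(R^{d-3})$ to the variance of $\sum(a_n/t_j)^2$. The other terms converge by (1), and their contribution to the mean of $\sum(a_n/t_j)^2$ tends to $\frac{d+1}{d-1}R^{d-1}$. Let $R\to\infty$.

For (3), truncate at $t>\epsilon a_n$. This changes the sample with probability $O(\epsilon^{d+1})$. The truncated $q_2(0)$ has variance $O(\Gamma_n/(na_n))$ and bias $O(1/(na_n^2))$, and $na_n^3\Gamma_n\to\infty$. If $d=2$, the truncated $q_3(0)$ has mean $\sim\mathfrak b\log n$ and bounded variance. If $d>2$, the law of large numbers applies. ∎

By Skorokhod's theorem we may assume that these convergences, and that of the empirical law of the $t_j$, hold almost surely. We then condition on the multipliers. The smoothness of $Z$ gives
$$\widehat L=L+\mathsf c_n(q_1(0)-\mu_1)+O(n^{-1}),\qquad\Delta(0)=\delta_n-(q_2(0)-\mu_2)+O(n^{-1/2}).\tag{C.1}$$
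Note that $n^{-1/2}\ll\omega_n\to0$.

Let $y=a_nu$, with $u$ in a compact set that avoids the points $-P_j$. Then $|h_j(y)|\le C/t_j$. Put
$$r_1=\frac1n\sum_jt_j^{-2}h_j(y),\qquad r_2=\frac1n\sum_jt_j^{-1}h_j(y)^2.$$
These two quantities and $\frac1n\sum|h_j(y)|^3$ are $O(\Gamma_n)$. We claim that, uniformly in $u$,
$$\hat z(y)-\widehat L=\hat{\mathsf c}\big(\Delta(0)y+(r_1+\beta_n+o(1))y^2\big),\qquad\Delta(y)=\Delta(0)+(r_1+r_2+2\beta_n+o(1))y,\tag{C.2}$$
where $\hat{\mathsf c}=\mathsf c(1,q_1(0))\sim\mathsf c_n$.

To see this, start from the exact identities
$$q_1(y)=q_1(0)-yq_2(0)+y^2r_1,\qquad q_2(y)=q_2(0)-y(r_1+r_2).$$
Between $0$ and $y$, the matrix $\Pi^{-1}$ changes by $V=(\hat z(y)-\widehat L)\Sigma^{-1}-(q_1(y)-q_1(0))=O(|y|)$. The definition of $Z$ gives
$$y=\tfrac1n\operatorname{tr}(\Pi^2V-\Pi^3V^2)+O(|y|^3).$$
The linear term shows that $\hat z(y)-\widehat L=o(|y|)$, so $V=y/\varsigma_2+o(|y|)$. Substituting this in the quadratic term, and in the expansion of $\frac1n\operatorname{tr}(\Pi^{-1}+V)^{-2}$, gives (C.2).

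### C.2 Proof of Theorem 3.1

Let $\kappa=+\infty$. By (C.1) and (C.2),
$$\Delta(a_nu)\sim\delta_n,\qquad\hat z(a_nu)=\widehat L+\mathsf c_n\delta_na_n(u+o(1)).$$
Also $n\delta_n^3/\Gamma_n^2=(\delta_n/\omega_n)^3\,na_n^3\Gamma_n\to\infty$. By Proposition B.3, exactly $\#\{j:P_j<-u\}$ eigenvalues exceed $\hat z(a_nu)$, with probability tending to one. This proves (1).

Let $\kappa=-\infty$. Then $\Delta<0$ on $[0,Ma_n]$ for every fixed $M$ and large $n$. By (B.1), $\Delta$ increases at rate at least $c$ while $y\ge0$ and $|\Delta|$ are small. Hence $y_*$ exists, and $a_n\ll y_*\le C|\Delta(0)|\to0$.

We have $c\le\Gamma(y_*)\le C\Gamma_n\ll\sqrt n$. In the frame of Proposition B.5, $\nu=0$ and
$$\max_j\theta_j^3\le\frac{y_*^{-3}}{\sum_jh_j(y_*)^3}\le\frac8{\#\{j:t_j\le y_*\}}\to0 .$$
For fixed $\epsilon>0$, we have $q_k(\epsilon)\le q_k(y_*)\le q_k(0)$ for large $n$. It follows that $q_k(y_*)\to\mu_k$ for $k\le3$, where $\mu_3=\infty$ if $d\le2$. So (a) or (b) holds, and Proposition B.5 gives (2). ∎

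### C.3 Proof of Theorem 3.2

We use the frame based at $0$ with $\rho=a_n$. Then $n\rho^3\to0$ and $(\theta_j)\to(1/P_j)$ in $\ell^3$. By (C.1), $n\rho^2\Delta(0)\to\kappa-\mathcal S$.

*Step 1: tightness.* For $M>0$ put
$$\mathfrak z(M)=(\kappa-\mathcal S)M+\sum_j\frac{M^2}{P_j^2(P_j+M)} .$$
By (C.2), $(\hat z(Ma_n)-\widehat L)/(\mathsf c\eta)\to\mathfrak z(M)$ and $n\rho^2\Delta(Ma_n)\to\mathfrak z'(M)$. Since $P_j\sim j^{1/(d+1)}$, as $M\to\infty$ we have
$$\mathfrak z'(M)\to\infty,\qquad\mathfrak z(M)\sim C_dM^d,\qquad C_d=\frac{(d+1)\pi}{\sin(\pi(d-1))}.$$

In the frame based at $Ma_n$ with the same $\rho$, replace all the steps by one Brownian step. The error in Proposition A.3 is $O(\epsilon_M)+o(1)$, where $\epsilon_M=\sum_j(P_j+M)^{-3}$ tends to zero as $M\to\infty$.

In the Brownian model, Lemma B.1 and (A.2) give $Y(\mathrm i)\to\mathrm i/\mathfrak z'(M)$ and $N_1(0)\to0$. A point above $0$ would force $N_1(0)\ge1/2$. Returning to the frame based at $0$, we find that for large $M$, with probability at least $1-C\epsilon_M-o(1)$,
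$$\zeta_1\le\mathfrak z(M)+o(1),\qquad|Y(\mathfrak z(M)+\mathrm i+o(1))-M|\le1 .\tag{C.3}$$
By (B.2), $Y(\mathrm i)$ is tight. Also $\zeta_1$ is tight from above.

*Step 2: convergence.* Keep the first $K$ steps and replace the others by a Brownian step of length $\sum_{j>K}\theta_j^2$. The error in Proposition A.3 is $O(\sum_{j>K}P_j^{-3})+o(1)$, uniformly in $K$. By (A.3) and Lemma B.2, the top points of the new state converge to the spectrum of $\mathcal H_K$ for each large $K$.

Fix $k$. Take any subsequential limit in $[-\infty,\infty]^k$ of the law of $(\zeta_1,\dots,\zeta_k)$ as $n\to\infty$. Take also any subsequential limit of the law of the top $k$ eigenvalues of $\mathcal H_K$. Let $K$ run through the second subsequence slowly, while $n$ runs through the first. Lemma A.4 shows that the two limits coincide.

Both families therefore converge to the same $\Lambda$, and $\Lambda_1<\infty$ by Step 1. It remains to prove (3), which also shows that every $\Lambda_k$ is finite.

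*Step 3: the counting function.* The law of $\Lambda$ does not depend on $\Sigma$. We may thus take $\Sigma=I$ and $p=\lfloor n(\mu_2+\kappa\omega_n)\rfloor$. Then $Y$ is a Herglotz function with measure $\sum_k\delta_{\zeta_k}$. By tightness it has a subsequential limit $Y_\infty$, whose measure counts the finite $\Lambda_k$.

For real $u>\Lambda_1+1$ we have $|Y_\infty(u+\mathrm i)-Y_\infty(u)|\le C\,\Im Y_\infty(u+\mathrm i)$. So (C.3) gives $Y_\infty(\mathfrak z(M))/M\to1$ in probability. Equivalently,
$$R^{-1/d}Y_\infty(Ru)\to(u/C_d)^{1/d}\qquad(u>0,\ R\to\infty).$$

The functions on the left are increasing and concave to the right of $\Lambda_1/R$. Their derivatives at each $u>0$ are therefore bounded, and so the functions are locally bounded off $(-\infty,0]$. Vitali's theorem, applied along almost surely convergent subsequences, extends the convergence to the upper half-plane.

Hence $R^{-1-1/d}\sum_k\delta_{\Lambda_k/R}$ converges vaguely in probability to the measure with density $\pi^{-1}\sin(\pi/d)(|u|/C_d)^{1/d}$ on $(-\infty,0)$. This proves (3). ∎

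### C.4 Proof of Theorem 3.4

Since $na_n^3\Gamma_n\to\infty$, any fixed number of terms is negligible in $r_1$, $r_2$ and $q_3(a_nu)$. For the other terms, $t_jh_j(a_nu)$ is close to $1$. All three quantities therefore equal $q_3(0)(1+o(1))$. By (C.1) and (C.2), locally uniformly off the points $-P_j$,
$$\frac{\hat z(a_nu)-\widehat L}{\mathsf c_n\Gamma_na_n^2}\to\kappa u+u^2,\qquad\frac{\Delta(a_nu)}{\omega_n}\to\kappa+2u,\qquad\frac{\Gamma(a_nu)}{\Gamma_n}\to1 .$$

For $u>-\kappa/2$, Proposition B.3 applies, because $n\omega_n^3/\Gamma_n^2=na_n^3\Gamma_n\to\infty$. It shows that exactly $\#\{j:P_j<-u\}$ eigenvalues exceed $\hat z(a_nu)$, with probability tending to one. This proves (3.1) for the indices with $P_i<\kappa/2$.

Almost surely $\kappa/2$ is not one of the $P_j$. Hence $y_*/a_n\to-\kappa/2$, and $\nu=N$ at $y_*$ for large $n$. In the frame of Proposition B.5,
$$\max_j|\theta_j|\le C\rho/a_n=O\big((na_n^3\Gamma_n)^{-1/3}\big)\to0 .$$
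Condition (a) holds for $d=2$ and condition (b) for $d>2$. This proves (3.2) conditionally on the multipliers, which also gives the independence of $\mathcal A$ and $P$. Finally $\Gamma_n^{1/3}n^{-2/3}=o(\Gamma_na_n^2)$, so (3.2) implies (3.1) for the remaining indices. ∎

### C.5 Proof of Corollary 3.5

By (C.1) and Lemma C.1, $\sqrt n(\widehat L-L)/\mathsf c_n\Rightarrow\mathcal Z$, jointly with the convergence to $P$. The quantity $\sqrt n\,a_n\omega_n$ tends to $0$ for $d<3$, equals $\Gamma_n\mathfrak b^{-1/2}$ for $d=3$, and tends to infinity for $d>3$. In particular, the second hypothesis in (1) forces $\kappa=+\infty$. Parts (1)–(3) now follow from Theorems 3.1, 3.2 and 3.4.

Part (4) is contained in (1) for $d<3$. For $d\ge3$, Lemma C.1 and (C.1) give $\Delta(0)=O_{\mathbb P}(n^{-3/8})$. By (C.2), $y_*=O(|\Delta(0)|)$ and $\hat z(y_*)-\widehat L=O_{\mathbb P}(n^{-3/4})$. As $N=0$, (3.2) gives $\lambda_1-\widehat L=o_{\mathbb P}(n^{-1/2})$.

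In each case the normalized eigenvalue is a function of the multipliers plus an error $o_{\mathbb P}(1)$. The multipliers are independent of the data, so Mark's inequality for conditional probabilities, $\mathbb P(\mathbb P(A\mid\text{data})>\epsilon)\le\mathbb P(A)/\epsilon$, gives the conditional statements. ∎

## References

[1] A. Adhikari and J. Huang (2020). Dyson Brownian motion for general β and potential at the edge. *Probab. Theory Related Fields* 178.

[2] J. Baik, G. Ben Arous and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.

[3] A. Bloemendal and B. Virág (2016). Limits of spiked random matrices II. *Ann. Probab.* 44.

[4] A. Borodin and S. Péché (2008). Airy kernel with two sets of parameters in directed percolation and random matrix theory. *J. Stat. Phys.* 132.

[5] P. de Jong (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.

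[6] X. Ding, Y. Hu and J. Xie (2026). Bias-corrected multiplier bootstrap inference for spectral edges of large covariance matrices. arXiv:2607.08089.

[7] X. Ding and F. Yang (2022). Tracy–Widom distribution for heterogeneous Gram matrices with applications in signal detection. *IEEE Trans. Inform. Theory* 68.

[8] N. El Karoui and E. Purdom (2016). The bootstrap, covariance matrices and PCA in moderate and high-dimensions. arXiv:1608.00948.

[9] L. Erdős, H.-T. Yau and J. Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229.

[10] K. Johansson (2007). From Gumbel to Tracy–Widom. *Probab. Theory Related Fields* 138.

[11] J. Kwak, J. O. Lee and J. Park (2021). Extremal eigenvalues of sample covariance matrices with general population. *Bernoulli* 27.

[12] P. Le Doussal (2025). Large deviations of the largest eigenvalue for deformed GOE/GUE random matrices via replica. arXiv:2503.12148.

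[13] J. O. Lee and K. Schnelli (2016). Extremal eigenvalues and eigenvectors of deformed Wigner matrices. *Probab. Theory Related Fields* 164.

[14] J. Ramírez, B. Rider and B. Virág (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24.

[15] H. F. Trotter (1959). An elementary proof of the central limit theorem. *Arch. Math.* 10.

[16] J. Xie (2026). Multiplier bootstrap and edge phase transitions of high-dimensional covariance matrices. arXiv:2608.15053.

[17] F. Yang (2019). Edge universality of separable covariance matrices. *Electron. J. Probab.* 24.
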